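# Linear-Size Sampling for Nonlinear Function Families via Nearly Orthogonal Expansions

Claude

*Autonomous unpublished manuscript*

## Abstract

Many learning and measurement systems can afford to evaluate only a few points of a large pool. For a linear function family of dimension $d$, spectral sparsification selects $O(d)$ weighted points that preserve the norm of every function. Once a nonlinearity such as the absolute value or the ReLU is applied, existing methods either lift the family to a much larger linear space or lose logarithmic factors. We show that neither loss is necessary. For every positively homogeneous Lipschitz nonlinearity and every distribution with finite second moments, $O_\epsilon(d)$ weighted points preserve all squared norms up to $\epsilon$ times the energy of the pre-activations. As a consequence, every continuous Parseval frame that does stable phase retrieval in dimension $d$ can be sampled at $O(d)$ points that still do so, which answers a question of Freeman and Ghoreishi. We also obtain linear-size norm preserving samples for ReLU networks. The proof expands parameter vectors in the data points themselves, which form a nearly orthogonal family.

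## 1 Introduction

Labels and physical measurements are often far more expensive than the description of where they could be taken. One therefore looks for a small weighted sample that can stand in for the whole distribution. The basic requirement is that the sample preserve the norms of the functions being learned.

For linear families this problem is well understood. Independent sampling can need $\Omega(d\log d)$ points because of the coupon-collector effect. Batson, Spielman and Srivastava [BSS12] removed the logarithm, and Chen and Price [CP19] used a randomized version [LS18] for active regression.

Nonlinear families are harder. Chen, Song, Sun, Yin and Zhuo [CSS+23] proposed to expand such a family in functions that need only be *nearly* orthogonal, and then to sparsify. They use Taylor expansions, so their sample size is the dimension of a space of polynomials. This is of order $d^2$ for the quadratic activation and exponential in $d$ for general smooth activations.

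The same obstacle appears in phase retrieval, where one observes only the magnitudes $|\langle x,\varphi_t\rangle|$. This is a single neuron with the absolute value as activation. Freeman and Ghoreishi [FG23] asked whether a bounded continuous frame that does stable phase retrieval can always be sampled at $O(d)$ points without losing stability. Independent sampling fails here (Proposition F.3). Both problems lead to one question:

> *Does linear-size sparsification survive a nonlinear activation?*

We show that it does for homogeneous Lipschitz activations. We share the goal of [CSS+23] but use a different expansion. After whitening and rescaling, the data points have mean square correlation at most $1/d$. We expand the *parameters* in this overcomplete, nearly orthogonal family. Near orthogonality lets us store many parameter vectors in superposition and still read off their large responses, and this removes the logarithm.

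Our results are the following.

- We prove a linear-size sparsification theorem for nonlinear, possibly nonconvex, homogeneous functions.
- We answer the question of [FG23] over both $\mathbb R$ and $\mathbb C$, without the boundedness assumption.
- We give norm preserving samples of size $O_\epsilon(d)$ for one-hidden-layer ReLU networks of every width.

**Roadmap.** Section 2 reviews earlier work and Section 3 gives the definitions. Section 4 states the main theorem and Section 5 its applications. Section 6 outlines the proof and Section 7 concludes. Complete proofs are in the Appendix.

## 2 Related Work

**Linear-size sparsification.** Besides the barrier method [BSS12, LS18], linear-size spectral sparsifiers can be built by repeated partial coloring [RR20]. A linear-size result is also known for $\ell_1$ norms [RR26]. Two-sided bounds with equal weights use the solution of the Kadison–Singer problem [MSS15, LT22]. For one-sided bounds with equal weights, see [BSU23]. These results concern norms of linear functions.

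**Sampling for nonlinear models.** The closest earlier result is the nonlinear subspace embedding of Gajjar et al. [GTX+24]. It preserves distances between Lipschitz single neurons, with the same type of additive error as ours, using $d\,\mathrm{polylog}(d)$ leverage score samples for fixed accuracy. Unknown link functions are studied there and in [ILTW26]. The general sparsifiers of [JLLS23, JLLS24] also carry logarithmic factors. For homogeneous activations we remove all factors of $\log d$, at the price of a larger power of $1/\epsilon$.

**Stable phase retrieval.** A linear number of random measurements is stable under subgaussian and small-ball assumptions [EM14], or for restricted classes of signals [KL18]. Freeman and Ghoreishi [FG23] relate the sampling of general frames to the discretization of the $L_1$ and $L_2$ norms. Stability can be tested on orthogonal pairs [AAFG24, FOPT24], and we use this reduction. We are not aware of an earlier linear bound for general frames.

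**Sources of our tools.** Our outer iteration follows [RR20], and our linear program is that of Eldan and Singh [ES18]. Telescoping a convex potential across scales is familiar from chaining [GMPT08, vH18]; see also [BIK26]. The encoding combines precision sampling [AKO11], hashing as in CountSketch [CCF02], and Maurey's empirical method [Pis81]. From [CSS+23] we take the goal of sparsifying nonlinear families, but we use none of its theorems.

## 3 Preliminary

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $G^{\dagger/2}$ for the square root of the pseudoinverse of $G$. For a distribution $D$, let $\|f\|_D^2=\mathbb E_D f^2$. For points $S=(x_j)$ with weights $u=(u_j)$, let $\|f\|_{S,u}^2=\sum_j u_jf(x_j)^2$. The symbol $\mathbb E_i$ is the average over $i\in[m]$. The letter $C$ and the constants in $O(\cdot)$ are absolute.

### 3.1 Homogeneous links

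**Definition 3.1 (Link).** A function $h:\mathbb R^k\to\mathbb R$ is a *link* if $h(tz)=t^2h(z)$ for all $t\ge0$ and $h$ is $1$-Lipschitz on the unit ball.

Examples are $|z|^2/2$, $(|z_1|-|z_2|)^2/4$ and $\mathrm{ReLU}(z_1)\mathrm{ReLU}(z_2)$. A link need not be convex, even or nonnegative.

### 3.2 Nearly orthogonal systems

**Definition 3.2.** Let $1\le d\le m$. Matrices $B_1,\dots,B_m\in\mathbb R^{k\times n}$ form a *$d$-nearly orthogonal system* if
$$\|B_i\|\le1\ \text{ for all } i,\qquad \mathbb E_i|B_ix|^2\le |x|^2/d\ \text{ for all } x\in\mathbb R^n .$$

For $k=1$, each vector of the system has mean square inner product at most $1/d$ with the system. This is an averaged form of the near orthogonality in [CSS+23], and it allows $m$ to be much larger than $n$.

## 4 Sample Complexity of Function Families with Homogeneous Links

**Theorem 4.1 (Informal version of Theorem E.1).** Assume the following.

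- $A(\omega)\in\mathbb R^{k\times n}$ is a square-integrable random matrix, and $G=\mathbb E A^\top A$.
- $d=\mathbb E\|AG^{\dagger/2}\|^2$, which is at most $n$.
- $h$ is a link and $\epsilon\in(0,1/2)$.

Then there are $O(d\,\epsilon^{-8}(k+\log(1/\epsilon)))$ points $\omega_j$ and weights $u_j>0$ such that
$$\Big|\sum_j u_j\,h(A(\omega_j)x)-\mathbb E\,h(Ax)\Big|\le\epsilon\,\mathbb E|Ax|^2\qquad\text{for all }x\in\mathbb R^n .$$

For $k=1$ and $h(z)=z^2/2$, this is spectral sparsification. In that case a rank count shows that the linear dependence on $d$ is optimal.

## 5 Sample Complexity of Phase Retrieval and ReLU Networks

### 5.1 Problem formulation

Let $\mathbb F\in\{\mathbb R,\mathbb C\}$ and $\operatorname{dist}(x,y)=\min_{|\lambda|=1}|x-\lambda y|$.

**Definition 5.1.** A measurable family $(\varphi_t)\subset\mathbb F^d$ on a measure space $(\Omega,\mu)$ is a *Parseval frame* if $\int|\langle x,\varphi_t\rangle|^2d\mu=|x|^2$ for all $x$. A family is *$K$-stable* if
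$$\operatorname{dist}(x,y)^2\le K^2\int\big(|\langle x,\varphi_t\rangle|-|\langle y,\varphi_t\rangle|\big)^2d\mu\qquad\text{for all }x,y\in\mathbb F^d .$$
Finite sequences carry the counting measure.

In paraphrase, the question of [FG23] is this. Let $(\varphi_t)$ be a $K$-stable Parseval frame on a probability space, with $|\varphi_t|\le\beta\sqrt d$. Is there a sequence of $M=O_{K,\beta}(d)$ points for which $(M^{-1/2}\varphi_{t_j})_{j\le M}$ is $O_{K,\beta}(1)$-stable?

### 5.2 Result for phase retrieval

**Theorem 5.2 (Informal version of Theorem F.2).** Let $(\varphi_t)$ be a $K$-stable Parseval frame for $\mathbb F^d$ on a probability space. Then:

- Some $O_{K,\epsilon}(d)$ weighted points form a $(1+\epsilon)K$-stable frame with frame bounds $1\pm\epsilon$.
- Some sequence of $M=O_K(d)$ points with equal weights $1/M$ is $2K$-stable.

The second item answers the question, with no dependence on $\beta$. We prove a dimension-free *upper* frame bound only in the weighted version.

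### 5.3 Result for ReLU activation

For a network $f(x)=\sum_r a_r\mathrm{ReLU}(\langle w_r,x\rangle)$, let $R(f)=\sum_r|a_r|\,\|\langle w_r,\cdot\rangle\|_D$.

**Theorem 5.3 (Informal version of Theorem G.1).** For every distribution $D$ on $\mathbb R^d$ with finite second moments, there is a weighted sample of size $O_\epsilon(d)$ such that
$$\big|\,\|f\|_{S,u}^2-\|f\|_D^2\,\big|\le\epsilon R(f)^2$$
for all such networks $f$, of every width.

The selection uses no labels, and the size involves no condition number of $D$.

## 6 Overview of Techniques

**Iterative reweighting.** We start from a large weighted pool. In each round, its lighter half is a nearly orthogonal system after rescaling. We multiply these weights by $1+s_i$, where $s\in[-1,1]^m$ has many entries equal to $-1$ and $\sum_i s_ih(B_ix)$ is small for every $x$. The errors of the rounds form a geometric series.

**From reweighting to compression.** By duality, $s$ exists if the convex hull of the vectors $\pm(h(B_ix))_i$ cannot fit a random sign pattern. We call the elements of this hull *profiles*. It suffices to describe every profile, on most coordinates, with $O_\epsilon(d)$ bits.

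**Nearly orthogonal expansion.** A profile may mix arbitrarily many parameter vectors. We replace them by randomly rescaled copies, called *items*, so that each row needs to know only its few large responses. The part of an item that causes large responses has an expansion in the rows. A telescoping potential shows that these expansions have total $\ell_1$ mass $O_\epsilon(d)$.

**Superposition.** Recording the item that owns each term would cost about $\log d$ bits per term. Instead we hash the items into $O_\epsilon(1)$ buckets and store only the bucket sums. By near orthogonality, a typical row sees at most one large response per bucket.

**Noise control across scales.** A single layer of buckets fails, because small responses accumulate over logarithmically many scales. We therefore use a tree. Parts of an item with larger coefficients go to deeper levels, which have many more buckets. These parts have geometrically smaller $\ell_1$ mass, so the total description length stays linear in $d$.

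## 7 Conclusion

Linear-size sparsification extends from quadratic forms to all homogeneous Lipschitz links. This gives samples of optimal order in $d$ for stable phase retrieval and for ReLU networks.

Three questions remain. First, we have not optimized the exponent of $\epsilon$, and we do not know whether $\epsilon^{-2}$ is attainable. Second, our selection solves linear programs with infinitely many constraints, and we do not give a polynomial-time algorithm. Third, two-sided bounds with equal weights would be a nonlinear analogue of [MSS15], which we do not prove.

# Appendix

**Roadmap.** Section A collects standard tools. Section B expands a vector in a nearly orthogonal system. Section C proves the covering bound, and Section D turns it into a partial coloring. Section E proves the main theorem. Sections F and G contain the applications.

## A Preliminary

**Fact A.1 (Campbell's formulas).** For a Poisson process $(y_j)$ with finite intensity $\lambda$, we have $\mathbb E\sum_jF(y_j)=\int F\,d\lambda$ if $F$ is nonnegative or bounded. If $F$ is bounded, the variance of the sum is $\int F^2d\lambda$.

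**Fact A.2 (Maurey).** Let $\mathcal Z$ be a finite set of vectors of Euclidean norm at most $R$, and let $N\ge0$ be an integer. There is a set of at most $(e(1+|\mathcal Z|/N))^N$ vectors, read as one vector if $N=0$, that approximates every point of $\operatorname{conv}\mathcal Z$ within squared distance $2R^2/(N+1)$.

*Proof.* For $N=0$ use the origin. Otherwise, the average of $N$ independent draws from the convex combination has mean square error at most $R^2/N$. There are at most $\binom{|\mathcal Z|+N}{N}$ such averages. ∎

**Fact A.3.** Independent centered random vectors satisfy
$$\mathbb E\Big|\sum_jX_j\Big|^4\le\sum_j\mathbb E|X_j|^4+3\Big(\sum_j\mathbb E|X_j|^2\Big)^2 .$$

**Fact A.4 ([Roc70, Corollary 23.8.1]).** If two convex sets have a common interior point, then the normal cone of their intersection at any of its points is the sum of their normal cones.

## B Bounds for Nearly Orthogonal Systems

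In Sections B–D, $B_1,\dots,B_m$ is a fixed $d$-nearly orthogonal system.

### B.1 The atomic norm

Define
$$\|b\|_{\mathcal A}=\sup\{\langle b,z\rangle:\ \max_i|B_iz|\le1\}\in[0,\infty].$$
By the bipolar theorem, its unit ball is $\operatorname{conv}\{B_i^\top\theta:\ i\in[m],\ |\theta|\le1\}$. So $\|b\|_{\mathcal A}$ is the least $\ell_1$ mass of an expansion of $b$ in the system. Since $\|B_i\|\le1$, we have $|B_ib|\le|b|\le\|b\|_{\mathcal A}$.

### B.2 Decomposition at one scale

Fix $\kappa\in(0,1]$. For $\gamma>0$ and $y\in\mathbb R^n$, let
$$\Psi_\gamma(z)=\kappa d\gamma^{-2}\,\mathbb E_i|B_iz|^4,\qquad W_\gamma(y)=\min\big\{|y-z|^2+\Psi_\gamma(z):\ \max_i|B_iz|\le\gamma\big\}.$$
The minimizer $z_\gamma=z_\gamma(y)$ is unique and continuous in $y$. Put
$$g_\gamma=\tfrac12\nabla\Psi_\gamma(z_\gamma),\qquad b_\gamma=y-z_\gamma-g_\gamma .$$

**Lemma B.1.** For all $x,y\in\mathbb R^n$ and $\gamma>0$, the following hold.

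1. $|g_\gamma|^2\le4\kappa\Psi_\gamma(z_\gamma)$.
2. $W_{\gamma/16}(y)-W_\gamma(y)\ge\gamma\|b_\gamma\|_{\mathcal A}+|z_{\gamma/16}-z_\gamma|^2+\frac12\Psi_{\gamma/16}(z_{\gamma/16})$.
3. $\int_0^\infty\big(W_{\gamma/16}(tx)-W_\gamma(tx)\big)\,t^{-3}dt\le3|x|^2$.

*Proof.* **Part 1.** Write $z=z_\gamma$. For a unit vector $v$,
$$\langle g_\gamma,v\rangle\le2\kappa d\gamma^{-2}\,\mathbb E_i\big[|B_iz|^3|B_iv|\big]\le2\kappa d\gamma^{-1}\big(\mathbb E_i|B_iz|^4\big)^{1/2}d^{-1/2}=2\sqrt{\kappa\Psi_\gamma(z)},$$
where the second step uses $|B_iz|\le\gamma$, Cauchy–Schwarz and Definition 3.2.

**Part 2.** Let $J(v)=|y-v|^2+\Psi_\gamma(v)$, so that $\nabla J(z)=-2b_\gamma$. By first-order optimality, $z$ maximizes $\langle b_\gamma,\cdot\rangle$ over the feasible set. Hence $\langle b_\gamma,z\rangle=\gamma\|b_\gamma\|_{\mathcal A}$.

The point $z'=z_{\gamma/16}$ satisfies $\langle b_\gamma,z'\rangle\le\frac\gamma{16}\|b_\gamma\|_{\mathcal A}$. Therefore
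$$J(z')\ge J(z)+2\langle b_\gamma,z-z'\rangle+|z'-z|^2\ge W_\gamma(y)+\gamma\|b_\gamma\|_{\mathcal A}+|z'-z|^2,$$
where the first step uses the convexity of $\Psi_\gamma$. It remains to note that $W_{\gamma/16}(y)=J(z')+\frac{255}{256}\Psi_{\gamma/16}(z')$.

**Part 3.** Rescaling gives $W_\gamma(tx)=t^2W_{\gamma/t}(x)$. The function $F(s)=W_{\gamma e^{-s}}(x)$ is nondecreasing with values in $[0,|x|^2]$. With $t=e^s$, the integral equals
$$\int_{\mathbb R}\big(F(s+\log16)-F(s)\big)\,ds\le|x|^2\log16\le 3|x|^2 .\qquad∎$$

## C Covering Bound for Profiles

Let $\mathcal H$ be a finite nonempty set of links. A *profile* is a vector $p\in\mathbb R^m$ of the form
$$p_i=\sum_\alpha h_\alpha(B_ix_\alpha),\qquad h_\alpha\in\mathcal H,\qquad\sum_\alpha|x_\alpha|^2\le d,$$
where the sum has any finite number of terms.

**Theorem C.1.** For every $\eta\in(0,1/2)$ there is a set $\mathcal Q\subset\mathbb R^m$ with the following properties.

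- $\log|\mathcal Q|\le Cd\,\eta^{-8}\big(k+\log\frac{|\mathcal H|m}{\eta d}\big)$.
- For every profile $p$, some $q\in\mathcal Q$ satisfies $|p_i-q_i|<\eta$ for at least $0.9m$ indices $i$.

The rest of this section proves the theorem. Let $c_0$ be a sufficiently small absolute constant, and let $\rho\in(c_0\eta/2,c_0\eta]$ be a power of $1/2$. We use Section B with $\kappa=\rho^5$. For each level $l\ge0$, set:

| Role | Value |
|---|---|
| scale | $\gamma_l=\rho\,16^l$ |
| decoding tolerance | $e_l=\rho\,4^{-l}$ |
| activity threshold | $\sigma_l=\rho^4\,32^{-l}$ |
| number of buckets | $Q_l=\rho^{-45}\,2^{59l}$ |
| atomic mass | $M_l=1200\,d\rho^{-3}\,8^{-l}$ |

Fix $L\ge1$ with $M_L\le e_L$. None of these parameters depends on the profile.

### C.1 Random items

Fix a profile, and choose $t_0>0$ with $t_0|x_\alpha|\le1$ for all $\alpha$. For each $\alpha$ independently, draw a Poisson process on $(t_0,\infty)$ with intensity $2\rho^{-2}t^{-3}dt$. Each point $t$ creates an *item* $j$, with vector $y_j=tx_\alpha$ and type $h_j=h_\alpha$. There are finitely many items almost surely.

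Let $i$ be an independent uniform row. Expectations in this section include the choice of $i$.

**Lemma C.2.** For all $s,\gamma>0$, the following hold.

1. $\mathbb E\,\#\{j:|B_iy_j|>s\}\le\rho^{-2}s^{-2}$.
2. $\mathbb E\sum_j\|b_\gamma(y_j)\|_{\mathcal A}\le6d\rho^{-2}/\gamma$.
3. $\mathbb E\sum_j|B_ig_\gamma(y_j)|^2\le48\rho^{3}$.
4. $\mathbb E\sum_j|B_iz_\gamma(y_j)|^4\le12\gamma^2\rho^{-7}$.
5. $\mathbb E\sum_j|B_i(b_\gamma(y_j)-b_{16\gamma}(y_j))|^2=O(\rho^{-2})$.

*Proof.* For fixed $i$, the mean in Part 1 is at most $\rho^{-2}s^{-2}\sum_\alpha|B_ix_\alpha|^2$. By Definition 3.2, the last sum has average at most $1$ over $i$.

Fact A.1 and Lemma B.1(3) give, for every $\gamma$,
$$\mathbb E\sum_j\big(W_{\gamma/16}(y_j)-W_\gamma(y_j)\big)\le6d\rho^{-2}.$$
Lemma B.1(2) at scale $\gamma$ now gives Part 2. At scale $16\gamma$ it gives
$$\mathbb E\sum_j|z_\gamma(y_j)-z_{16\gamma}(y_j)|^2\le6d\rho^{-2},\qquad\mathbb E\sum_j\Psi_\gamma(z_\gamma(y_j))\le12d\rho^{-2}.$$
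The second bound is Part 4, by the definition of $\Psi_\gamma$. Together with Lemma B.1(1) and Definition 3.2, it also gives Part 3. Part 5 follows from the first bound, Definition 3.2, Part 3 and the identity
$$b_\gamma-b_{16\gamma}=(z_{16\gamma}-z_\gamma)+g_{16\gamma}-g_\gamma .\qquad∎$$

Write $b_{j,l}=b_{\gamma_l}(y_j)$ and $v_{j,l}=b_{j,l}-b_{j,l+1}$. Let $\mathcal E$ be the event that
$$\sum_j\|b_{j,l}\|_{\mathcal A}\le M_l\qquad\text{for all }l\ge0 .$$
By Lemma C.2(2) and Markov's inequality, $\Pr[\mathcal E^c]\le\sum_l2^{-l}/200=0.01$.

### C.2 Encoding

A *node* of level $l$ is a pair consisting of a type $h\in\mathcal H$ and a binary string of length $\log_2Q_l$. Its children are the nodes of level $l+1$ that have the same type and extend its string.

Give each item an independent, uniformly random infinite binary string. At each level, the item belongs to the node given by its type and the prefix of its string. For a node $\nu$ of level $l$, put
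$$U_\nu=\sum_{j\in\nu}v_{j,l}.$$

**Lemma C.3.** There is a set of *messages*, independent of the profile, with the following properties.

- A message assigns a vector $\widetilde U_\nu\in\mathbb R^n$ to every node of level less than $L$.
- The logarithm of the number of messages obeys the bound in Theorem C.1.
- On $\mathcal E$, some message satisfies, for every $l<L$,
$$\sum_{\nu\text{ of level }l}|\widetilde U_\nu-U_\nu|^2\le10^{-5}\,d\,e_l^2\,2^{-l}.\tag{1}$$

*Proof.* Take a $1/2$-net of the unit sphere of $\mathbb R^k$ with at most $5^k$ points, multiply it by $2$, and add the origin. The resulting set $\Theta$ has at most $6^k$ points, and its convex hull contains the unit ball.

Consider tuples of vectors indexed by the nodes of level $l$. Let $\mathcal Z_l$ consist of the tuples that equal $2M_lB_a^\top\theta$ at one node, for some $a\in[m]$ and $\theta\in\Theta$, and vanish elsewhere. These tuples have norm at most $4M_l$, and $|\mathcal Z_l|\le m|\mathcal H|Q_l6^k$.

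On $\mathcal E$ we have $\sum_\nu\|U_\nu\|_{\mathcal A}\le M_l+M_{l+1}\le2M_l$. Hence $(U_\nu)\in\operatorname{conv}\mathcal Z_l$. Apply Fact A.2 with $N=\lfloor n_l\rfloor$, where
$$n_l=\frac{32M_l^2}{10^{-5}\,d\,e_l^2\,2^{-l}}=C'd\rho^{-8}2^{-l}$$
for an absolute constant $C'$. This gives (1).

A message consists of one approximant for each level. The function $N\mapsto N\log(e(1+a/N))$ is increasing for every $a>0$. So the logarithm of the number of messages is at most
$$\sum_ln_l\log\big(e(1+|\mathcal Z_l|/n_l)\big)\le Cd\rho^{-8}\sum_l2^{-l}\Big(l+k+\log\frac{|\mathcal H|m}{\rho d}\Big).$$
Summing the series gives the stated bound. ∎

On $\mathcal E$ we choose the first message, in a fixed order, that satisfies (1). This choice does not depend on the row $i$.

### C.3 Noise control

Let $\widehat U_\nu$ be $\widetilde U_\nu$ minus the average of $\widetilde U$ over the $Q_l$ nodes with the same level and type as $\nu$.

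For the row $i$, call an item $j$ *$l$-active* if $|B_ib_{j,l}|>\sigma_l$ or $|B_ib_{j,l+1}|>\sigma_l$.

**Lemma C.4.** With probability at least $0.97$, the event $\mathcal E$ and the following statements all hold.

- **(a)** $|B_ig_{\gamma_0}(y_j)|\le\rho$ for every item $j$.
- **(b)** For $l\le L$, no node of level $l$ contains two $l$-active items.
- **(c)** For $l<L$, every node $\nu$ of level $l$ satisfies
$$\Big|B_i\widehat U_\nu-\sum_{j\in\nu,\ j\ l\text{-active}}B_iv_{j,l}\Big|\le\frac{3e_l}{20}.$$

*Proof.* By Lemma C.2(3) and Markov's inequality, (a) fails with probability $O(\rho)$.

**Active items.** If $|B_ib_\gamma(y)|>\sigma_l$, then one of $|B_iy|$, $|B_ig_\gamma(y)|$ and $|B_iz_\gamma(y)|$ exceeds $\sigma_l/3$. By Parts 1, 3 and 4 of Lemma C.2, the expected number of $l$-active items is
$$O\big(\rho^{-2}\sigma_l^{-2}+\gamma_{l+1}^2\rho^{-7}\sigma_l^{-4}\big)=O(\rho^{-21}2^{28l}).$$
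Apply Markov's inequality to this bound and to Lemma C.2(5), and sum over $l$. Outside an event of probability $O(\rho)$, all levels satisfy
$$\#\{l\text{-active items}\}\le P_l:=\rho^{-22}2^{29l},\qquad\sum_j|B_iv_{j,l}|^2\le S_l:=\rho^{-3}2^l.\tag{2}$$

**Collisions.** Condition on the items and on $i$, and assume (2). Only the strings remain random. Two $l$-active items share a node with probability at most $P_l^2/Q_l=\rho2^{-l}$. This handles (b).

**Inactive items.** Keep the same conditioning. Center $U$ in the same way as $\widetilde U$, obtaining
$$\overline U_\nu=\sum_{j\text{ of the type of }\nu}\big(\mathbf 1_{j\in\nu}-Q_l^{-1}\big)\,v_{j,l}.$$
Let $Z_\nu$ be the contribution to $B_i\overline U_\nu$ of the items that are not $l$-active. Each such item has $|B_iv_{j,l}|\le2\sigma_l$. For fixed $\nu$, the coefficients are independent and centered, with second and fourth moments at most $1/Q_l$. Hence
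$$\mathbb E\sum_{\nu\text{ of level }l}|Z_\nu|^4\le4\sigma_l^2S_l+3S_l^2/Q_l=O(\rho2^{-l}e_l^4),$$
where the first step uses Fact A.3 and (2), and the second uses the parameter values. So $\max_\nu|Z_\nu|\le e_l/20$, except with probability $O(\rho2^{-l})$.

**Centering of active items.** By Cauchy–Schwarz, the terms $-Q_l^{-1}B_iv_{j,l}$ from active items have total norm at most $\sqrt{P_lS_l}/Q_l\le e_l/20$.

**Encoding error.** Now condition instead on the items and the strings, and assume $\mathcal E$. Centering is an orthogonal projection, so (1) and Definition 3.2 give
$$\mathbb E_i\sum_{\nu\text{ of level }l}|B_i(\widehat U_\nu-\overline U_\nu)|^2\le10^{-5}e_l^22^{-l}.$$
Thus $|B_i(\widehat U_\nu-\overline U_\nu)|\le e_l/20$ for all levels and nodes, except with probability at most $\sum_l0.004\cdot2^{-l}<0.01$.

The last three estimates give (c). The total failure probability, including $\mathcal E^c$, is at most $0.02+O(\rho)\le0.03$. ∎

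### C.4 Decoding

Given a message and a row $i$, define vectors $V(\nu)\in\mathbb R^k$ from level $L$ down to level $0$. At level $L$, put $V(\nu)=0$. At the other levels, put
$$V(\nu)=B_i\widehat U_\nu+V(\nu'),$$
where $\nu'$ is the child of $\nu$ that maximizes $|V(\nu')|$. Ties are broken in a fixed order.

**Lemma C.5.** Assume the following.

- The event of Lemma C.4 holds.
- For a node $\nu$ of level $l\le L$, let $T(\nu)=B_ib_{j,l}$ if $\nu$ contains an $l$-active item $j$, and let $T(\nu)=0$ otherwise.

Then $|V(\nu)-T(\nu)|\le e_l$ for every node $\nu$ of every level $l\le L$.

*Proof.* At level $L$, the event $\mathcal E$ gives $|T(\nu)|\le M_L\le e_L$. Suppose the claim holds at level $l+1$, and let $\nu$ have level $l$. Put $R=B_ib_{j,l+1}$ if $\nu$ contains an $l$-active item $j$, and $R=0$ otherwise.

By (b), every other item $j'\in\nu$ has $|B_ib_{j',l+1}|\le\sigma_l$. So each child of $\nu$ has either $T=R$ or $|T|\le\sigma_l$. Moreover, if $|R|>\sigma_l$, then $j$ is $(l+1)$-active, and the child containing $j$ has $T=R$.

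If the selected child has $T(\nu')=R$, then $|V(\nu')-R|\le e_{l+1}$. Otherwise $|V(\nu')|\le\sigma_l+e_{l+1}$. In this case the maximality of $|V(\nu')|$ and the preceding paragraph give $|R|\le\sigma_l+2e_{l+1}$. In both cases,
$$|V(\nu')-R|\le2\sigma_l+3e_{l+1}.$$
Since $b_{j,l}=v_{j,l}+b_{j,l+1}$, we obtain
$$|V(\nu)-T(\nu)|\le\tfrac3{20}e_l+2\sigma_l+\tfrac34e_l\le e_l,$$
where the first step uses (c) and the second uses $2\sigma_l\le e_l/20$. ∎

### C.5 Proof of Theorem C.1

Let $\chi(r)=\min\{1,\max\{0,r-1\}\}$. For $h\in\mathcal H$, define $\phi_h(z)=h(z/|z|)\chi(|z|)$ and $\phi_h(0)=0$. The function $\phi_h$ vanishes on the unit ball and is bounded by $1$. It is $2$-Lipschitz, because $z\mapsto z/|z|$ is $1$-Lipschitz on $\{|z|\ge1\}$. Since $\int_0^\infty2\chi(r)r^{-3}dr=1/2$, homogeneity gives
$$\int_0^\infty\phi_h(tz)\,2t^{-3}dt=h(z)/2.\tag{3}$$

Writing $h(\nu)$ for the type of $\nu$, define
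$$q_i=2\rho^2\sum_{\nu\text{ of level }0}\phi_{h(\nu)}(V(\nu)),\qquad\widehat p_i=2\rho^2\sum_j\phi_{h_j}(B_iy_j).$$
The vector $q$ depends only on the message. Let $\mathcal Q$ be the set of all such vectors. Its size is bounded by Lemma C.3.

**Comparing $\widehat p$ with $p$.** For $t\le t_0$ we have $\phi_h(tB_ix_\alpha)=0$. So (3) and Fact A.1 show that $\widehat p_i$ has mean $p_i$ for each fixed $i$. The variance formula and Lemma C.2(1) give $\mathbb E|\widehat p_i-p_i|^2\le4\rho^2$.

**Comparing $q$ with $\widehat p$.** Work on the event of Lemma C.4. By (a) and $\gamma_0=\rho$, every item satisfies $|B_iy_j-B_ib_{j,0}|\le2\rho$. Items that are not $0$-active therefore contribute nothing to $\widehat p_i$. By Lemma C.5, nodes without a $0$-active item contribute nothing to $q_i$.

By (b), the remaining items and nodes are in bijection. Each pair has the same type and satisfies $|V(\nu)-B_iy_j|\le3\rho$. If $|B_iy_j|\le1/2$, both terms of the pair vanish. Otherwise they differ by at most $6\rho$. Consequently
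$$|q_i-p_i|\le Y:=|\widehat p_i-p_i|+12\rho^3\,\#\{j:|B_iy_j|>1/2\}.$$

Lemma C.2(1) gives $\mathbb EY\le2\rho+48\rho$. For small $c_0$, this implies $\Pr[Y\ge\eta]\le0.01$. So, with probability at least $0.96$, the event $\mathcal E$ holds and $|q_i-p_i|<\eta$. By Fubini's theorem, some realization of the items and strings has this property for at least $0.9m$ rows. ∎

## D Sufficient Condition for Partial Coloring

**Lemma D.1.** Assume the following.

- $\mathcal H=-\mathcal H$ and $\eta\in(0,1/2)$.
- The set $\mathcal Q$ of Theorem C.1 satisfies $\log|\mathcal Q|\le m/100$.

Then there is $s\in[-1,1]^m$ with at least $m/10$ entries equal to $-1$ such that
$$\Big|\sum_is_ih(B_ix)\Big|\le\eta\,\frac md\,|x|^2\qquad\text{for all }x\in\mathbb R^n,\ h\in\mathcal H.\tag{4}$$

*Proof.* Let $\xi\in\{\pm1\}^m$ be uniformly random. For fixed $q$, Hoeffding's inequality shows that $\xi_iq_i>0$ holds for $0.7m$ or more indices with probability at most $e^{-0.08m}$. By a union bound, we can fix $\xi$ so that this happens for no $q\in\mathcal Q$.

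Let $\mathcal P$ be the convex hull of $\{(h(B_ix))_i:\ h\in\mathcal H,\ |x|^2\le d\}$. It is compact and symmetric, and by homogeneity all its elements are profiles. Let
$$\mathcal K=\{s:\ \langle s,p\rangle\le\eta m\ \text{ for all }p\in\mathcal P\}.$$
Every $s\in\mathcal K$ satisfies (4). Choose $s$ to maximize $\langle\xi,s\rangle$ over $\mathcal K\cap[-1,1]^m$.

Both sets contain $0$ in their interiors. By Fact A.4, $\xi=a+a'$, where $a$ is normal to $\mathcal K$ at $s$ and $a'$ is normal to the cube at $s$. Since $\langle a',s\rangle\ge0$,
$$\sup_{s'\in\mathcal K}\langle a,s'\rangle=\langle a,s\rangle\le\langle\xi,s\rangle\le m .$$
The bipolar theorem gives $\eta a\in\mathcal P$.

Let $q\in\mathcal Q$ approximate the profile $\eta a$. If $|s_i|<1$, then $a_i'=0$ and so $a_i=\xi_i$. If also $|q_i-\eta a_i|<\eta$, then $\xi_iq_i>0$. Hence fewer than $0.7m+0.1m$ indices have $|s_i|<1$. At least $m/5$ entries of $s$ are therefore $\pm1$, and either $s$ or $-s$ has the required property. ∎

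## E Results for Function Families with Homogeneous Links

**Theorem E.1 (Formal version of Theorem 4.1).** Assume the following.

- $A(\omega)\in\mathbb R^{k\times n}$ is a random matrix with $\mathbb E\|A\|^2<\infty$ and $G=\mathbb EA^\top A\ne0$.
- $\mathbb E\|AG^{\dagger/2}\|^2\le d$.
- $\mathcal H$ is a finite nonempty set of links on $\mathbb R^k$, and $\epsilon\in(0,1/2)$.

Then there are at most $Cd\,\epsilon^{-8}(k+\log(|\mathcal H|/\epsilon))$ points $\omega_j$ and weights $u_j>0$ such that
$$\Big|\sum_ju_jh(A(\omega_j)x)-\mathbb E\,h(Ax)\Big|\le\epsilon\,x^\top Gx\qquad\text{for all }x\in\mathbb R^n,\ h\in\mathcal H.\tag{5}$$

*Proof.* **Normalization.** Outside a null set, which we discard, $A$ vanishes on $\ker G$. After a change of variables we may assume $G=I$ and $d=\mathbb E\|A\|^2$. Then $d\ge1$.

Replace $A$ by the block diagonal matrix $\operatorname{diag}(A,\|A\|/\sqrt d)$. This keeps $G=I$ and does not change $\|A\|$. Let the given links ignore the new coordinate. Add the link $|z|^2/2$ and close the family under negation. These changes affect only the constant in the size bound.

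Suppose that finitely many points with weights $w_i\ge0$ satisfy (5), and write $A_i=A(\omega_i)$. Then
$$\sum_iw_iA_i^\top A_i\preceq2I,\qquad\sum_iw_i\|A_i\|^2\le2d,\tag{6}$$
where the first bound comes from the link $|z|^2/2$, and the second is its last diagonal entry.

**Initial pool.** The map $x\mapsto h(Ax)$ is $\|A\|^2$-Lipschitz on the unit ball. Apply the law of large numbers to $\|A\|^2$ and to $h(Ax)$ on a fine finite net of the sphere. By homogeneity, this gives a finite weighted pool that satisfies (5) with $\epsilon/2$ in place of $\epsilon$.

**One round.** Put $\Gamma=k+\log(|\mathcal H|/\epsilon)$ and $m_0=C_*d\epsilon^{-8}\Gamma$, where $C_*$ is a large absolute constant. Suppose the current weights satisfy (5) and have support size $m'>2m_0$.

Take the $m=\lceil m'/2\rceil$ points of the support with the smallest values of $w_i\|A_i\|^2$. By (6), these values are at most $2d/m$. Hence, again by (6), the matrices
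$$B_i=\sqrt{w_im/(2d)}\;A_i$$
form a $d$-nearly orthogonal system.

Let $\lambda=m/m_0>1$ and $\eta=\epsilon\lambda^{-1/9}/800$. Theorem C.1 gives
$$\log|\mathcal Q|\le Cd\epsilon^{-8}\lambda^{8/9}\big(\Gamma+\log\lambda+\log C_*\big)\le m/100,$$
where the last step holds for every $\lambda\ge1$ once $C_*$ is large enough.

Take $s$ from Lemma D.1, and replace $w_i$ by $w_i(1+s_i)$ on the chosen points. The weights stay nonnegative, and the support size drops to at most $0.95m'$. By (4) and homogeneity, each sum $\sum_iw_ih(A_ix)$ changes by at most $2\eta|x|^2$.

**Total error.** In any sequence of rounds, the round that comes $r$ places before the last has $\lambda\ge0.95^{-r}$. So the total change is at most
$$\frac{\epsilon}{400}\sum_{r\ge0}0.95^{r/9}\,|x|^2\le\frac\epsilon2|x|^2 .$$
Thus (5) holds after every round, and we can continue until the support has size at most $2m_0$. ∎

## F Results for Phase Retrieval

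Write $\Delta_\varphi(x,y)=\big||\langle x,\varphi\rangle|-|\langle y,\varphi\rangle|\big|$. The next lemma is known [AAFG24, FOPT24]. We include its short proof.

**Lemma F.1.** For all $x,y\in\mathbb F^d$ there are orthogonal $x',y'$ such that

- $|x'|^2+|y'|^2=\operatorname{dist}(x,y)^2$, and
- $\Delta_\varphi(x',y')\le\Delta_\varphi(x,y)$ for every $\varphi\in\mathbb F^d$.

*Proof.* Multiply $y$ by a phase so that $\langle x,y\rangle\ge0$. Then $\operatorname{dist}(x,y)=|x-y|$, and we may assume $x\ne y$. Put $v=(x+y)/2$, $w=(x-y)/2$ and $t=|w|/|v|\in(0,1]$. Since $\langle v,w\rangle$ is real, the vectors $x'=tv+w$ and $y'=tv-w$ are orthogonal. They satisfy $|x'|^2+|y'|^2=4|w|^2$.

For scalars $a,b$ that are not both zero,
$$\big||ta+b|-|ta-b|\big|=\frac{4|\operatorname{Re}(a\bar b)|}{|a+b/t|+|a-b/t|}.$$
The function $r\mapsto|a+rb|+|a-rb|$ is even and convex, so it is nondecreasing for $r\ge0$. The displayed quantity is therefore at most its value at $t=1$. Take $a=\langle v,\varphi\rangle$ and $b=\langle w,\varphi\rangle$. ∎

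**Theorem F.2 (Formal version of Theorem 5.2).** Assume the following.

- $(\varphi_t)$ is a $K$-stable Parseval frame for $\mathbb F^d$ on a probability space.
- $\epsilon\in(0,1)$.

Then both statements below hold.

1. There are at most $CdK^{16}\epsilon^{-8}\log(2K/\epsilon)$ points $t_j$ and weights $u_j>0$, with $\sum_ju_j\le2$, such that $(\sqrt{u_j}\,\varphi_{t_j})$ is $(1+\epsilon)K$-stable and
$$(1-\epsilon)|x|^2\le\sum_ju_j|\langle x,\varphi_{t_j}\rangle|^2\le(1+\epsilon)|x|^2\qquad\text{for all }x .$$
2. For some $M\le CdK^{16}\log(2K)$ that depends only on $d$ and $K$, there is a sequence of $M$ points, with repetitions allowed, such that $(M^{-1/2}\varphi_{t_j})_{j\le M}$ is $2K$-stable.

*Proof.* Taking $y=0$ in Definition 5.1 shows that $K\ge1$. For $x,y\in\mathbb F^d$ and $r\in\mathbb R$, define the real-linear map
$$A(t)(x,y,r)=\big(\langle x,\varphi_t\rangle,\ \langle y,\varphi_t\rangle,\ r\big).$$
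Here $k\le5$ and $G=I$. Also $\mathbb E\|A\|^2\le\mathbb E|\varphi_t|^2+1=d+1$. Apply Theorem E.1 with accuracy $\delta=\epsilon/(8K^2)$ to the two links
$$\tfrac12\big(|z|^2+|z'|^2+r^2\big)\qquad\text{and}\qquad\tfrac14\big(|z|-|z'|\big)^2 .$$
The first link gives the frame bounds and $\sum_ju_j\le1+2\delta$.

For any $x,y$, take $x',y'$ from Lemma F.1. Then
$$\begin{aligned}\sum_ju_j\Delta_{\varphi_{t_j}}(x,y)^2&\ge\sum_ju_j\Delta_{\varphi_{t_j}}(x',y')^2\\&\ge\mathbb E\,\Delta_{\varphi_t}(x',y')^2-4\delta\big(|x'|^2+|y'|^2\big)\\&\ge(1-\epsilon/2)K^{-2}\operatorname{dist}(x,y)^2,\end{aligned}$$
where the first step uses Lemma F.1, the second uses (5) for the second link, and the third uses $K$-stability and $\operatorname{dist}(x',y')^2=|x'|^2+|y'|^2$. Since $(1-\epsilon/2)(1+\epsilon)^2\ge1$, Part 1 follows.

For Part 2, take $\epsilon=1/10$ and let $M_0$ be the size bound of Part 1, rounded up. List each $t_j$ exactly $\lceil M_0u_j\rceil$ times. The list has at most $3M_0$ entries, and we pad it with further copies to length $M=3M_0$. Each $t_j$ now has total weight at least $u_j/3$. The stability constant is therefore at most $1.1\sqrt3\,K<2K$. ∎

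The next example shows that independent sampling cannot prove Theorem F.2. It builds on the known failure of random sign vectors on spiky signals [KL18].

**Proposition F.3.** Let $\varphi$ be uniform on $\{\pm1\}^d$ with probability $1/2$. Otherwise let it be uniform on the $d$ standard basis vectors multiplied by $\sqrt d$. Then:

- This is an $18$-stable Parseval frame for $\mathbb R^d$ with $|\varphi|=\sqrt d$.
- With probability tending to $1$ as $d\to\infty$, a sample of $\lfloor d\log d\rfloor$ independent draws is not stable for any constant and any weights.

*Proof.* Both components are Parseval frames. By Lemma F.1, it suffices to check stability for $x\perp y$ with $|x|^2+|y|^2=1$. Let $H=xx^\top-yy^\top$, so that $\|H\|_F^2\ge1/2$. Let $E_1$ and $E_2$ be the means of $\Delta_\varphi(x,y)^2$ under the sign and spike components.

For a random sign vector $\varphi$, the off-diagonal part of $H$ satisfies
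$$\sqrt2\,\|H_{\rm off}\|_F\le\|\varphi^\top H\varphi\|_{L_2}\le9\,\|\varphi^\top H\varphi\|_{L_1}\le9\sqrt{2E_1}.$$
The second step uses Hölder's inequality and Bonami's bound $\|f\|_{L_4}\le3\|f\|_{L_2}$ for polynomials of degree two. The third uses Cauchy–Schwarz. The diagonal part satisfies
$$\sum_iH_{ii}^2\le2\sum_i(|x_i|-|y_i|)^2=2E_2 .$$
Hence $1/2\le81(E_1+E_2)$, which gives $(E_1+E_2)/2\ge18^{-2}$.

The number of spikes missed by the sample has mean $(1+o(1))\sqrt d$, and its variance is at most its mean. So at least two spikes are missed with probability tending to $1$. The two corresponding basis vectors give identical magnitudes on the whole sample. ∎

## G Results for ReLU Networks

**Theorem G.1 (Formal version of Theorem 5.3).** Assume the following.

- $D$ is a distribution on $\mathbb R^d$ with finite second moments.
- $\epsilon\in(0,1/2)$.

Then both statements below hold.

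1. There is a weighted sample $(S,u)$ of size $O(d\epsilon^{-8}\log(1/\epsilon))$ such that every finite sum $f=\sum_ra_r\mathrm{ReLU}(\langle w_r,\cdot\rangle)$ satisfies
$$\big|\|f\|_{S,u}^2-\|f\|_D^2\big|\le\epsilon R(f)^2 .$$
2. Let $F:\mathbb R^k\to\mathbb R$ be $1$-Lipschitz and positively homogeneous of degree one, and put $f_W(x)=F(Wx)$. There is a weighted sample of size $O(d\epsilon^{-8}(k+\log(1/\epsilon)))$ such that all $W,W'\in\mathbb R^{k\times d}$ satisfy
$$\big|\|f_W-f_{W'}\|_{S,u}^2-\|f_W-f_{W'}\|_D^2\big|\le\epsilon\,\mathbb E_D\big[|Wx|^2+|W'x|^2\big].$$

*Proof.* Let $\Sigma=\mathbb E_Dxx^\top$, which we may assume is nonzero. Define $A(x)(W,W')=(Wx,W'x)$. Then $G=I_{2k}\otimes\Sigma$, so
$$\mathbb E\|AG^{\dagger/2}\|^2=\mathbb E\,x^\top\Sigma^\dagger x\le d .$$

For Part 2, apply Theorem E.1 with accuracy $\epsilon/4$ to $h(z,z')=(F(z)-F(z'))^2/4$. This is a link, because $F(z)-F(z')$ is $\sqrt2$-Lipschitz and bounded by $\sqrt2$ on the unit ball.

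For Part 1, take $k=1$, accuracy $\epsilon/2$ and $h(z,z')=\mathrm{ReLU}(z)\mathrm{ReLU}(z')$. The error for a pair of neurons $w,w'$ is at most $\frac\epsilon2(w^\top\Sigma w+w'^\top\Sigma w')$. Replacing $(w,w')$ by $(tw,w'/t)$ with $t>0$ leaves the error unchanged. Optimizing over $t$ bounds it by
$$\epsilon\,\|\langle w,\cdot\rangle\|_D\,\|\langle w',\cdot\rangle\|_D .$$
Expanding $f^2$ and summing over all pairs of neurons gives Part 1. ∎
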